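# A Sharp Forgetting Rate for the Packet Hold of CACC Platoons That Slowly Cross a Jammed Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a Cooperative Adaptive Cruise Control (CACC) may keep using the last packet it received. We consider linear homogeneous platoons with proportional-derivative feedback that are string stable with communication and string unstable without it. A Denial-of-Service (DOS) attack covers an area that the vehicles enter at regular intervals, longer than an explicit bound, and each link loses a single burst of $\Delta$ packets. We prove that with a zero-order hold, for all large $\Delta$, disturbances grow exponentially along the platoon. The growth factor tends to that of a platoon with no communication at all. More generally, let the hold multiply the last packet by any bounded sequence of weights. Disturbances can stay bounded along the platoon for all large $\Delta$ only if the weights decay at an exponential rate of at least $\mu^*$, the root of a scalar equation. The bound is sharp, since every geometric hold with a larger rate succeeds. A published tuning illustrates the results.

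## I. Introduction

### A. Background

CACC supplements radar feedback with the control input of the preceding vehicle, received by radio. This attenuates disturbances along a platoon at time gaps for which radar alone would amplify them [2], [3]. A jammer removes this information, and the controller must put something in its place.

Merco, Ferrante, and Pisu [1] keep the last received value in a zero-order hold (ZOH). They tune the feedback gains to enlarge the maximum allowable number of successive packet dropouts (MANSD), and certify five dropouts in their main example. Their adversary jams a geographic area that the platoon may leave. Their analysis, however, allows every loss pattern with short bursts and requires attenuation on every link.

One may hope to remove the limit on the burst length by using the geography and asking only that disturbances remain bounded along the platoon. We show that, when the area is crossed slowly enough, the ZOH rules this out. We also determine how quickly a hold must forget in order to achieve it.

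### B. Related Work

Sufficient conditions for string stability under intermittent communication or DOS are given in [1], [4], [5]. Alipour-Fanid et al. [6] simulate a platoon with a one-packet memory under a jammer that travels with it. Fallback to radar-based estimation is studied in [10]. For random losses, Schenato [7] shows that neither holding nor zeroing a lost input is always better. Weighted holds appear in [8], and mean-square conditions for lossy platoons in [9]. We know of no earlier lower bound on the rate at which a platoon's hold must forget.

The closest ideas come from wave propagation. Ward and Wilson [11] distinguish string instabilities that grow at a fixed place on the road from convective ones, which drift away. Sandstede and Scheel [12] show that boundary conditions decide whether a convective instability destabilizes a large bounded domain. We find that the memory of the hold acts as a boundary condition joining the two ends of the jammed area.

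Our proofs use the finite section theorem for Toeplitz matrices [15], [16], the diagonal rescaling of Schmidt and Spitzer [13], and a normal-family argument modeled on Sokal's [14].

### C. Contributions

Assume that the platoon is string stable with communication and string unstable without it, and that a vehicle enters the jammed area every $p$ seconds. Let $\Gamma$ be the vehicle-to-vehicle transfer function without communication. For $p$ above explicit bounds, we prove the following.

- With the ZOH, every sufficiently long burst causes exponential growth along the platoon. The growth factor per vehicle tends to the $H_\infty$ norm of $\Gamma$ (Theorem 1).
- Any bounded weighting of the last packet that tolerates all long bursts must decay at rate at least $\mu^*$, the smallest positive solution of $\sup_\nu|\Gamma(-\mu+\mathrm i\nu)|=e^{p\mu}$. Geometric holds with any larger rate tolerate all sufficiently long bursts (Theorem 2).
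- Under a frequency-domain condition on $p$, a ZOH with a timeout tolerates arbitrary losses in an area of any length (Theorem 3). For the tuning of [1] and $p\ge1.7$ s, it does so while retaining the five-dropout certificate.

Tolerance here means a gain bounded independently of the platoon length. That bound may depend on the length of the area.

Sections II and III give the model and the problem. Section IV contains the results, Section V the example, and Section VI the conclusion.

### D. Notation

For $\sigma\in\mathbb R$, $L_2^\sigma$ is the space with norm $\|w\|_\sigma=\|e^{\sigma t}w\|_{L_2(\mathbb R)}$. The same symbol denotes induced norms. Thus $\|G\|_\sigma=\sup_{\Re s=-\sigma}|G(s)|$ for a proper transfer function with all poles to the left of that line. Sequences indexed by transmission times are weighted in the same way. By Stein–Weiss interpolation [17], an induced norm is log-convex in $\sigma$, hence continuous on any open interval where it is finite.

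A sequence $(a_k)_{k\in\mathbb Z}$ is identified with its symbol $a(z)=\sum_k a_kz^{-k}$, and $*$ denotes convolution. The constant $C$ may change from line to line.

## II. Modeling

### A. Platooning Dynamics

We use the closed loop of [1], [2]. Let $h>0$ be the time gap and $\tau_d>0$ the powertrain lag, and set
$$K(s)=k_p+k_ds,\qquad P(s)=s^2(\tau_ds+1)+K(s).$$
The gains are such that $P$ is Hurwitz. The spacing error $e_i$ and the control input $u_i$ of vehicle $i\ge1$ satisfy
$$P(\tfrac{d}{dt})e_i=u_{i-1}-\hat u_{i-1},\qquad h\dot u_i+u_i=\omega_i:=k_pe_i+k_d\dot e_i+\hat u_{i-1},$$
where $\hat u_{i-1}$ is the output of the hold. For the leader, $\omega_0:=u_0+h\dot u_0$. Signals are deviations from steady cruising. They are defined on $\mathbb R$, with the platoon at equilibrium in the remote past.

With
$$H=\frac1{1+hs},\qquad S=\frac{s^2(\tau_ds+1)}{P},\qquad \Gamma=(1-S)H,$$
the dynamics become
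$$u_{i-1}=H\omega_{i-1},\qquad \omega_i=\Gamma\omega_{i-1}+S\hat u_{i-1}.\tag{1}$$
Let $-\lambda<0$ be the largest real part of a root of $(1+hs)P$. The roots of $P$ sum to $-1/\tau_d$, so $\lambda<1/\tau_d$. Hence $S$ has no zeros in the strip $-\lambda<\Re s<0$.

### B. Communication Network and Hold

Packets are sent at the multiples of $T_s>0$. A *hold* is a bounded real sequence $\psi=(\psi_k)_{k\ge0}$ with $\psi_0=1$. If the last packet arrived at time $t'$, then
$$\hat u_{i-1}(t)=\psi_k\,u_{i-1}(t'),\qquad t'+kT_s\le t<t'+(k+1)T_s.$$
The *forgetting rate* of the hold is
$$\mu=-\limsup_{k\to\infty}\frac{\ln|\psi_k|}{kT_s}\in[0,\infty].$$
A hold is *geometric* if $\psi_k=\beta^k$ with $0\le\beta\le1$, in which case $\beta=e^{-\mu T_s}$. The ZOH has $\beta=1$.

We will use the following estimate. Suppose that $\eta=u(t')-u$ on disjoint intervals that start at times $t'$ and have length at most $T$, and that $\eta=0$ elsewhere. Then $|\eta(t)|^2\le(t-t')\int_{t'}^t|\dot u|^2$, so for $\sigma\ge0$
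$$\|\eta\|_\sigma^2\le\tfrac12T^2e^{2\sigma T}\|\dot u\|_\sigma^2.\tag{2}$$

Let $\mathcal L_0$ be the map $\omega_{i-1}\mapsto\omega_i$ when no packet is lost.

**Assumption 1.** The platoon is string stable with communication and string unstable without it: $\|\mathcal L_0\|_0\le1<\|\Gamma\|_0$.

The second inequality holds if $k_ph^2<2$, because $|\Gamma(\mathrm i\nu)|^2=1+(2/k_p-h^2)\nu^2+O(\nu^4)$. The first holds if
$$2T_s\|S/s\|_0+T_s^2\|S\|_0^2\le h^2.\tag{3}$$
Indeed, with $u=u_{i-1}$ and $\eta=\hat u_{i-1}-u$,
$$\|\omega_i\|_0^2-\|\omega_{i-1}\|_0^2=-2\langle\dot u,(S/s)\eta\rangle+\|S\eta\|_0^2-h^2\|\dot u\|_0^2,$$
and (2) applies.

### C. Adversarial Model

The jammer covers a stretch of road that is fixed or moves at constant speed $v_J<v$, where $v$ is the cruising speed. If $L$ is the vehicle length and $r$ the standstill distance, vehicles enter the stretch every
$$p=\frac{L+r+hv}{v-v_J}$$
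seconds. In keeping with the linear model, we evaluate entry times along the nominal motion.

**Assumption 2.** The interval $p$ is a positive multiple of $T_s$. With $t_i=ip$, vehicle $i$ loses exactly the packets sent at $t_i+kT_s$, $1\le k\le\Delta$.

This is one of the attacks admitted in [1] with $\Delta$ successive dropouts.

## III. Problem Formulation

**Definition 1** (cf. [3]). The platoon is *uniformly string stable* if there is $C$ such that $\|\omega_n\|_0\le C\|\omega_0\|_0$ for all $n$ and all $\omega_0\in L_2$.

String stability in the sense of [1] implies this with $C=1$. Our negative results therefore apply to that notion too.

We follow the signals from the viewpoint of the jammer by setting $w_i(t)=\omega_i(t+t_{i+1})$. Let $(Ew)(t)=w(t+p)$, and define
$$A(s)=e^{ps}\Gamma(s),\qquad(\mathcal Cw)_k=(Hw)(kT_s),\qquad\mathcal By=ES\sum_ky_k\mathbf 1_{[kT_s,(k+1)T_s)}.$$
These operators are bounded for every weight $\sigma<\lambda$. By (1) and Assumption 2, $w_i=M_\Delta w_{i-1}$, where $M_0=E\mathcal L_0=A+\mathcal B\mathcal C$ and
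$$M_\Delta w=M_0w-\mathcal By,\qquad y_k=\begin{cases}(\mathcal Cw)_k-\psi_k(\mathcal Cw)_0,&1\le k\le\Delta,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

The *growth factor* $\rho_\Delta$ is the spectral radius of $M_\Delta$ on $L_2$. Uniform string stability requires $\rho_\Delta\le1$. We also use the log-convex functions
$$g(\sigma)=\|A\|_\sigma=e^{-p\sigma}\|\Gamma\|_\sigma,\qquad q(\sigma)=\|M_0\|_\sigma=e^{-p\sigma}\|\mathcal L_0\|_\sigma,\qquad\sigma<\lambda.$$

**Problem 1.** Find the infimum of the forgetting rates of holds that make the platoon uniformly string stable for all sufficiently large $\Delta$.

## IV. Limits and Design of the Hold

The mechanism behind the results is as follows. A vehicle that holds a stale value builds up a spacing offset, which it corrects on leaving the jammed area. The correction starts a wave that travels back through the jammed vehicles and is amplified by each of them. A vehicle entering the area stores a sample of this wave and carries it forward to the exit. The hold thus closes a feedback loop, and forgetting must offset the amplification around it.

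### A. Reduction to a Toeplitz Matrix

Let $\sigma<\lambda$ and $|\zeta|q(\sigma)<1$. The operator
$$I+\zeta\,\mathcal C(I-\zeta M_0)^{-1}\mathcal B$$
commutes with shifts, so it is convolution with a sequence $a=a_\zeta$. This sequence is given by a Neumann series and does not depend on $\sigma$. Since the condition $|\zeta|q(\sigma)<1$ is open, the symbol $a_\zeta(z)$ is analytic in $\zeta$ and in $z$ near the circle $|z|=e^{-\sigma T_s}$. For $\zeta=0$ it equals one.

Let $\mathbf T_\Delta=(a_{j-k})_{0\le j,k\le\Delta}$. Let $f_\Delta(\zeta)$ be the determinant of $\mathbf T_\Delta$ with column $0$ replaced by $(\psi_0,\dots,\psi_\Delta)^\top$.

**Lemma 1.** Let $0<|\zeta|q(\sigma)<1$. Then $1/\zeta$ is in the spectrum of $M_\Delta$ on $L_2^\sigma$ if and only if $f_\Delta(\zeta)=0$.

*Proof.* The operator $I-\zeta M_\Delta$ is a finite-rank perturbation of an invertible one, so it is singular exactly when it has a kernel. By (4), kernel elements have the form $w=-\zeta(I-\zeta M_0)^{-1}\mathcal By$, with $y$ supported on $\{1,\dots,\Delta\}$. For any $w$ of this form, $\mathcal Cw=y-a*y$. Hence the relation $c=(\mathcal Cw)_0$ and the formula for $y$ in (4) are together equivalent to
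$$c\,\psi_j+(a*y)_j=0,\qquad0\le j\le\Delta.$$
This system in $(c,y)$ has determinant $f_\Delta(\zeta)$, and $w=0$ if and only if $(c,y)=0$. ∎

**Remark 1.** If $\rho_\Delta>1$, a single maneuver of finite duration exhibits the growth. By the Fredholm alternative, the adjoint of $M_\Delta$ has an eigenvector whose eigenvalue has modulus $\rho_\Delta$. By density, some smooth compactly supported $u_0$ gives a $w_0$ not orthogonal to it. Then $\|\omega_n\|_0\ge c\rho_\Delta^n$ for some $c>0$.

Next we show that the zeros of the symbol are determined by the platoon without communication.

**Lemma 2.** Let $|\zeta|q(\sigma)<1$ and $\Re s=-\sigma$, and put $s^{(m)}=s+2\pi\mathrm im/T_s$ for $m\in\mathbb Z$.

1. If $\zeta A(s^{(m)})\ne1$ for all $m$, then $a_\zeta(e^{sT_s})\ne0$.
2. If $\sigma>0$, $s$ is a simple root of $\zeta A=1$, and no other $s^{(m)}$ is a root, then $e^{sT_s}$ is a simple zero of $a_\zeta$.
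3. If $|\zeta|g(\sigma)<1$, then $a_\zeta$ has no zeros and winding number zero on $|z|=e^{-\sigma T_s}$.

*Proof.* For small $\zeta$, let $G_\zeta$ be the symbol of $\zeta\mathcal C(I-\zeta A)^{-1}\mathcal B$. The resolvent identity for $M_0=A+\mathcal B\mathcal C$ gives $(1-G_\zeta)a_\zeta=1$. By Poisson summation,
$$G_\zeta(e^{sT_s})=\zeta e^{ps}\,\frac{1-e^{-sT_s}}{T_s}\sum_{m\in\mathbb Z}\frac{H(s^{(m)})S(s^{(m)})}{s^{(m)}\big(1-\zeta A(s^{(m)})\big)}.$$
The terms are $O(m^{-2})$, so this formula is meromorphic in $\zeta$ and $s$. The identity $(1-G_\zeta)a_\zeta=1$ therefore extends to $|\zeta|q(\sigma)<1$.

In case 1, $G_\zeta$ is finite. In case 2, it has a simple pole, because $H(s)S(s)(1-e^{-sT_s})\ne0$. Item 3 follows from item 1 by moving $\zeta$ to $0$ along a segment. ∎

### B. A Lower Bound for Every Hold

We use the following classical result.

**Finite section theorem** [15], [16]. *Let $a\in\ell_1(\mathbb Z)$ have a symbol with no zeros and winding number zero on the unit circle. Then $\mathbf T_\infty=(a_{j-k})_{j,k\ge0}$ is invertible on $\ell_1$. For large $\Delta$, the matrices $\mathbf T_\Delta$ are invertible, with inverses uniformly bounded on $\ell_1$. For each $y\in\ell_1$, the vectors $\mathbf T_\Delta^{-1}(y_0,\dots,y_\Delta)^\top$ converge in $\ell_1$ to $\mathbf T_\infty^{-1}y$.*

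By a Neumann series, the invertibility and the bound are uniform over any $\ell_1$-compact family of such symbols. The theorem also applies on a circle $|z|=\kappa$, after the rescaling
$$a_k\mapsto\kappa^{-k}a_k,\qquad\psi_k\mapsto\kappa^{-k}\psi_k.\tag{5}$$
This is a diagonal similarity. It leaves unchanged both $f_\Delta$ and
$$\Phi_\Delta:=f_\Delta/\det\mathbf T_\Delta=\big(\mathbf T_\Delta^{-1}(\psi_0,\dots,\psi_\Delta)^\top\big)_0.$$

The next lemma recovers the growth of an arbitrary sequence $\psi$ from that of $\Phi_\Delta$.

**Lemma 3.** Let $|z_1|>1$. Let $a(z)$ be analytic near the annulus $1\le|z|\le|z_1|$, with a simple zero at $z_1$, no other zero in the annulus, and winding number zero on the unit circle. Let $\psi$ be any sequence.

1. If $\limsup|\Phi_\Delta|^{1/\Delta}\le1$, then $\limsup|\psi_k|^{1/k}\le|z_1|$.
2. If $\psi_k=\beta^k$ with $\beta>|z_1|$, then $|\Phi_\Delta|^{1/\Delta}\to\beta/|z_1|$.

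*Proof.* Splitting the Laurent series of $\log a$ gives $a=a_{\rm in}a_{\rm out}$. Here $a_{\rm in}$ is analytic and nonzero on $|z|\le1$, while $a_{\rm out}$ is analytic and nonzero on $|z|\ge1$, with $a_{\rm out}(\infty)=1$. As sequences, $a_{\rm in}^{\pm1}$ are supported on $k\le0$ and $a_{\rm out}^{\pm1}$ on $k\ge0$.

For large $\Delta$, write $X=\mathbf T_\Delta^{-1}$. The Schur complement formula gives
$$\Phi_\Delta-\Phi_{\Delta-1}=\frac{X_{0\Delta}}{X_{\Delta\Delta}}\sum_{j=0}^\Delta X_{\Delta,\Delta-j}\,\psi_{\Delta-j}.\tag{6}$$

*Last row.* Inverses of Toeplitz matrices satisfy $X_{\Delta,\Delta-j}=X_{j0}$. By the finite section theorem, this sequence in $j$ converges in $\ell_1$ to $b=\mathbf T_\infty^{-1}(1,0,\dots)^\top$, whose symbol is
$$b(z)=\frac1{a_{\rm in}(0)\,a_{\rm out}(z)}.$$
In particular, $X_{\Delta\Delta}\to b_0\ne0$.

*Corner entry.* Let $x$ be the sequence with symbol $1/a_{\rm in}=a_{\rm out}/a$. The only singularity of this function in $|z|\le|z_1|$ is a simple pole at $z_1$. Hence $z_1^jx_{-j}\to c\ne0$ as $j\to\infty$.

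Set $v_k=x_{k-\Delta}$, and let $v^-$ be the part of $v$ with $k<0$. Since $a*x=a_{\rm out}$, we have $(a*v)_k=0$ for $k<\Delta$ and $(a*v)_\Delta=1$. Therefore
$$X_{0\Delta}=v_0+\big(X\,(a*v^-)|_{[0,\Delta]}\big)_0.$$
Moreover, $z_1^\Delta v^-/c$ converges in $\ell_1$ to the sequence $\xi_k=z_1^k\mathbf 1_{k<0}$. It follows that
$$z_1^\Delta X_{0\Delta}/c\to1+d_0,\qquad d:=\mathbf T_\infty^{-1}(a*\xi)|_{k\ge0}.$$

The sequence $a*(d-\xi)$ vanishes for $k\ge0$. Convolving with $1/a_{\rm in}$ shows that the same is true of $a_{\rm out}*(d-\xi)$. At $k=0$ this reads $d_0=a_{\rm out}(z_1)-1$. Thus
$$z_1^\Delta X_{0\Delta}\to c\,a_{\rm out}(z_1)\ne0.\tag{7}$$

*Item 1.* Fix $R>|z_1|$ and put $m_\Delta=\max_{k\le\Delta}|\psi_k|R^{-k}$. By (7) and the hypothesis, the sum in (6) is $O(R^\Delta)$. The convergence of the last row then gives
$$|(b*\psi)_\Delta|R^{-\Delta}\le C+\varepsilon_\Delta m_\Delta,\qquad\varepsilon_\Delta\to0.$$
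The convolution inverse of $b$ is summable and supported on $k\ge0$. Applying it, and absorbing finitely many initial terms into the constant, yields $m_\Delta\le C+\frac12m_\Delta$. Hence $\psi_k=O(R^k)$.

*Item 2.* The sum in (6) equals $\beta^\Delta(b(\beta)+o(1))$, and $b(\beta)\ne0$. By (7), the increments of $\Phi_\Delta$ are asymptotic to $c'(\beta/z_1)^\Delta$ with $c'\ne0$. Thus $\Phi_\Delta\sim c'(\beta/z_1)^\Delta/(1-z_1/\beta)$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\psi$ be a hold with forgetting rate $\mu<\lambda$. Suppose that
$$g(\mu)>\max\{1,g(\sigma),q(\sigma)\}\quad\text{for some }\sigma\in(\mu,\lambda).\tag{8}$$
Then
$$\limsup_{\Delta\to\infty}\rho_\Delta\ge g(\mu).$$
If the hold is geometric, then $\rho_\Delta\to g(\mu)$. In particular, for the ZOH, (8) holds for all large $p$ and gives $\rho_\Delta\to\|\Gamma\|_0>1$.

*Proof.* Fix $R$ with $\max\{1,g(\sigma),q(\sigma)\}<1/R<g(\mu)$. By log-convexity, $Rq<1$ on $[0,\sigma]$.

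*Step 1: small growth factors make $\Phi_\Delta$ subexponential.* Suppose that $\rho_\Delta\le1/R$ for all $\Delta$ in an infinite set $\mathcal D$. Apply Lemma 2(3) and the finite section theorem on $|z|=e^{-\sigma T_s}$. For large $\Delta$, the function $\Phi_\Delta$ is analytic on $|\zeta|\le R$ and bounded there by $e^{C\Delta}$. Also $\Phi_\Delta(0)=1$.

By Lemma 1, $\Phi_\Delta$ has no zeros in $|\zeta|<R$ for large $\Delta\in\mathcal D$. The functions $\Delta^{-1}\ln|\Phi_\Delta|$ are then harmonic, uniformly bounded above, and zero at the origin. By Harnack's inequality they form a normal family.

For $|\zeta|$ small, the definition of $a_\zeta$ gives $\|\mathbf T_\Delta-I\|\le\frac12$ in the unweighted $\ell_2$ norm, for all $\Delta$. As $\psi$ is bounded, $|\Phi_\Delta(\zeta)|\le C\sqrt{\Delta+1}$ there. Every limit of the family is thus nonpositive near $0$ and zero at $0$, so it vanishes identically. Hence
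$$|\Phi_\Delta(\zeta)|^{1/\Delta}\to1\quad\text{along }\mathcal D,\quad\text{for every }|\zeta|<R.\tag{9}$$

*Step 2: choice of a wave.* By continuity of $g$, there is $s_*$ in the strip $-\sigma<\Re s<-\mu$ with $|A(s_*)|>1/R$. For $\zeta$ near $1/A(s_*)$, the equation $\zeta A(s)=1$ has a root in this strip, by the open mapping theorem. It has finitely many roots in the closed strip, since $A\to0$ as $|\Im s|\to\infty$.

The function $A$ has only countably many critical values. We may therefore pass to a small open set of such $\zeta$ on which these roots are simple and lie on finitely many analytic branches. If two branches had identical real parts, they would differ by a nonzero imaginary constant. This constant would be a period of $A$, contradicting its decay.

Thus for some $\zeta_1$ with $|\zeta_1|<R$, the strip contains a unique leftmost root $s_1$, and this root is simple. By Lemma 2, after the rescaling (5) with $\kappa=e^{-\sigma T_s}$, the symbol $a_{\zeta_1}$ satisfies the hypotheses of Lemma 3 with $z_1=e^{s_1T_s}/\kappa$. The rescaled hold satisfies
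$$\limsup_k|\kappa^{-k}\psi_k|^{1/k}=e^{-\mu T_s}/\kappa>|z_1|.\tag{10}$$

*Step 3: lower bounds.* If $\mathcal D$ contains all large integers, then (9) and (10) contradict Lemma 3(1). Hence $\limsup\rho_\Delta\ge1/R$. For a geometric hold they contradict Lemma 3(2) for every infinite $\mathcal D$, so $\liminf\rho_\Delta\ge1/R$. Now let $1/R$ increase to $g(\mu)$.

*Step 4: upper bound for geometric holds.* In the determinant $f_\Delta$, subtract from each row $\beta$ times the preceding one, starting at the bottom. This gives
$$f_\Delta=\det\big(a_{j-k}-\beta a_{j-k-1}\big)_{1\le j,k\le\Delta},$$
a Toeplitz determinant with symbol $(1-\beta/z)a_\zeta(z)$.

Let $\sigma'<\min\{\mu,\lambda\}$, possibly negative. On $|z|=e^{-\sigma'T_s}>\beta$, the factor $1-\beta/z$ has no zeros and winding number zero. Lemma 2(3) and the finite section theorem give
$$R'\max\{g(\sigma'),q(\sigma')\}<1\ \Longrightarrow\ f_\Delta\ne0\text{ on }|\zeta|\le R'\text{ for all large }\Delta.\tag{11}$$
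By Lemma 1, $\limsup\rho_\Delta\le\max\{1,g(\sigma'),q(\sigma')\}$. As $\sigma'\uparrow\mu$, the right side tends to $g(\mu)$, since $q(\mu)<1/R<g(\mu)$. ∎

### C. Sharpness of the Bound

To show that faster forgetting suffices, we pass from decay in a weighted norm to a bound in $L_2$. The argument is of the type introduced by Kato for smooth perturbations [18]. Let $\mathcal L_i$ denote the map $\omega_{i-1}\mapsto\omega_i$ under attack.

**Lemma 4.** Let $\|\mathcal L_0\|_0\le1$. Suppose that vehicle $i$ loses packets only in $(t_i,t_i+D]$, where $D<\infty$ and $t_{i+1}-t_i\ge p$. Suppose also that, for some $\sigma\in(0,\lambda)$, $\theta\in(0,1)$, and $C_0$,
$$\|\mathcal L_0^k\|_\sigma,\ \ \|\mathcal L_{i+k}\cdots\mathcal L_{i+1}\|_\sigma\le C_0(\theta e^{p\sigma})^k\qquad\text{for all }i,k\ge0.\tag{12}$$
Then the platoon is uniformly string stable.

*Proof.* Put $\phi_i(t)=e^{-\sigma|t-t_i|}$ and $\mathcal N_i=\mathcal L_i-\mathcal L_0$. For an input $w$, the attack changes $\hat u_{i-1}$ only on $[t_i,t_i+D+T_s]$. The change is at most $C\max_{[t_i-T_s,t_i+D]}|Hw|\le C\|\phi_iw\|_0$, because $\sigma<1/h$. Since $S$ is causal and bounded on $L_2^\sigma$,
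$$\|\phi_i^{-1}\mathcal N_iw\|_0\le C\|\phi_iw\|_0.\tag{13}$$

We claim that, uniformly in $n$,
$$\sum_{i\ge1}\|\phi_i\mathcal L_0^{i-1}w\|_0^2\le C\|w\|_0^2,\qquad\sum_{i=1}^n\|\phi_i(\mathcal L_0^*)^{n-i}w\|_0^2\le C\|w\|_0^2.\tag{14}$$
Consider the interpolation functional
$$J_\alpha(w)=\min_{w=w'+w''}\big(\|w'\|_0^2+\alpha\|w''\|_\sigma^2\big)=\int\frac{\alpha e^{2\sigma t}}{1+\alpha e^{2\sigma t}}|w|^2dt.$$
Let $v_i=\mathcal L_0^{i-1}w$ and $\alpha_i=e^{-2\sigma t_i}$, and fix $k\ge1$ with $C_0\theta^k\le\frac12$. Applying $\mathcal L_0^k$ to the optimal splitting of $v_i$ gives $J_{4\alpha_{i+k}}(v_{i+k})\le J_{\alpha_i}(v_i)$. For $x>0$,
$$\frac{4x}{1+4x}-\frac x{1+x}\ge\frac3{10}\min\{x,1/x\}.$$
Consequently,
$$\tfrac3{10}\|\phi_{i+k}v_{i+k}\|_0^2\le J_{\alpha_i}(v_i)-J_{\alpha_{i+k}}(v_{i+k}).$$
Summing over $i$ and using $\|v_i\|_0\le\|w\|_0$ proves the first bound in (14). The second follows in the same way, because the time-reversed adjoint of $\mathcal L_0^k$ has the same norms on $L_2$ and $L_2^\sigma$ as $\mathcal L_0^k$.

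Next,
$$\omega_i-\mathcal L_0^i\omega_0=\sum_{j=1}^i\mathcal L_i\cdots\mathcal L_{j+1}\mathcal N_j\mathcal L_0^{j-1}\omega_0.$$
Use $\phi_j\le e^{\sigma(t-t_j)}\le\phi_j^{-1}$, together with (12) and (13), to get
$$\|\phi_{i+1}(\omega_i-\mathcal L_0^i\omega_0)\|_0\le C\sum_{j=1}^i\theta^{i-j}\|\phi_j\mathcal L_0^{j-1}\omega_0\|_0.$$
Young's inequality and (14) give $\sum_i\|\phi_i\omega_{i-1}\|_0^2\le C\|\omega_0\|_0^2$.

Finally,
$$\omega_n=\mathcal L_0^n\omega_0+\sum_{i=1}^n\mathcal L_0^{n-i}\mathcal N_i\omega_{i-1}.$$
Pair this identity with a unit vector of $L_2$. The Cauchy–Schwarz inequality, (13), and the second bound in (14) give $\|\omega_n\|_0\le C\|\omega_0\|_0$, with $C$ independent of $n$. ∎

We can now solve Problem 1 for all $p$ larger than the finite number
$$p_+=\inf_{0<\sigma<\lambda}\frac1\sigma\ln\max\{\|\Gamma\|_\sigma,\|\mathcal L_0\|_\sigma\}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $p>p_+$. Then the equation
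$$\sup_{\nu\in\mathbb R}|\Gamma(-\mu+\mathrm i\nu)|=e^{p\mu}$$
has a smallest solution $\mu^*$ in $(0,\lambda)$, and the following hold.

1. Every hold with forgetting rate $\mu<\mu^*$ has $\rho_\Delta>1$ for infinitely many $\Delta$. For a geometric hold, including the ZOH, this occurs for all sufficiently large $\Delta$.
2. Every geometric hold with $\mu>\mu^*$ makes the platoon uniformly string stable for all sufficiently large $\Delta$.

*Proof.* Choose $\sigma\in(0,\lambda)$ with $g(\sigma)<1$ and $q(\sigma)<1$. Since $g(0)>1$ and $g$ is log-convex, $\mu^*$ exists, with $g>1$ on $[0,\mu^*)$ and $g<1$ on $(\mu^*,\sigma]$. Since $q(0)\le1$, we also have $q<1$ on $(0,\sigma]$. Item 1 now follows from Theorem 1.

For item 2, take $\sigma'\in(\mu^*,\min\{\mu,\sigma\})$. The implication (11) was derived without using (8), and it applies with $R'=1$. By Lemma 1, $M_\Delta$ has spectral radius less than one on $L_2^{\sigma'}$ for all large $\Delta$. Since
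$$\|\mathcal L_{i+k}\cdots\mathcal L_{i+1}\|_{\sigma'}=e^{kp\sigma'}\|M_\Delta^k\|_{\sigma'}$$
and $q(\sigma')<1$, condition (12) holds. Lemma 4 completes the proof. ∎

**Remark 2.** Although the sampling is treated exactly, $\mu^*$ does not depend on $T_s$. Transmitting more often outside the jammed area does not lower the required rate.

### D. A Hold for Areas of Every Length

Theorem 2 concerns long, uninterrupted bursts. Under a further condition on $p$, one hold handles all lengths and all loss patterns. Fix an integer $\Delta_0\ge0$ and use the *timeout hold*: $\psi_k=1$ for $k\le\Delta_0$ and $\psi_k=0$ afterwards. It coincides with the ZOH when at most $\Delta_0$ successive packets are lost, so it inherits every ZOH certificate for such attacks.

**Theorem 3.** Let $\|\mathcal L_0\|_0\le1$, $\sigma\in(0,\lambda)$, $\delta>0$, and $T_h=(\Delta_0+1)T_s$. Define
$$W(s)=\sqrt{1+\delta+2(1+1/\delta)T_h^2e^{2\sigma T_h}|s|^2},\qquad\gamma=\sup_{\Re s=-\sigma}\frac{|H|}2\big(|2-S|+W|S|\big)<\infty.$$
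Suppose that $\gamma<e^{p\sigma}$. Then, for every finite $D$, the timeout hold makes the platoon uniformly string stable under arbitrary losses in windows $(t_i,t_i+D]$ with $t_{i+1}-t_i\ge p$.

*Proof.* Let $u=u_{i-1}$ and $\epsilon=2\hat u_{i-1}-u$. While a value is held, $\epsilon=u+2(\hat u_{i-1}-u)$. After a timeout, $\epsilon=-u$. By (2),
$$\|\epsilon\|_\sigma^2\le(1+\delta)\|u\|_\sigma^2+2(1+1/\delta)T_h^2e^{2\sigma T_h}\|\dot u\|_\sigma^2.$$

Let tildes denote Laplace transforms, and let integrals run over the line $\Re s=-\sigma$. Put $\alpha=|H(2-S)|/2$, $b=|S|/2$, and $m=W|H|$. The last bound reads $\int|\tilde\epsilon|^2\le\int m^2|\tilde\omega_{i-1}|^2$.

By (1), $\omega_i=(1-S/2)u+S\epsilon/2$. The Cauchy–Schwarz inequality gives
$$|\tilde\omega_i|^2\le(\alpha+bm)\Big(\alpha|\tilde\omega_{i-1}|^2+\frac bm|\tilde\epsilon|^2\Big).$$
Multiply by $m/b$, integrate, and use $\alpha+bm\le\gamma$ twice:
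$$\int\frac mb|\tilde\omega_i|^2\le\gamma^2\int\frac mb|\tilde\omega_{i-1}|^2.$$
The weight $m/b$ is bounded above and away from zero on the line. Hence all link operators, including $\mathcal L_0$, have gain at most $\gamma$ in one norm equivalent to $\|\cdot\|_\sigma$. This gives (12) with $\theta=\gamma e^{-p\sigma}$, and Lemma 4 applies. ∎

## V. Numerical Results

We take the design of [1]: $h=0.7$, $\tau_d=0.1$, $T_s=0.05$, and $(k_p,k_d)=(0.82,2.6)$, for which $\lambda>0.3$. All conclusions below follow from polynomial inequalities in $y=(\Im s)^2$.

**Assumption 1.** We have $k_ph^2<2$. This is also true of every gain searched by the tuning algorithm in that example, since those satisfy $k_p<1.74$. On the imaginary axis,
$$|P|^2=0.6724+5.12y+0.48y^2+0.01y^3,\qquad|PS|^2=y^2+0.01y^3.$$
Thus $\|S/s\|_0<0.45$ and $\|S\|_0^2<2.1$, so (3) holds. Evaluation at $y=1/8$ gives $\|\Gamma\|_0^2>1.083$.

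**The timeout hold.** Take $\Delta_0=5$, $\sigma=0.3$, and $\delta=0.2$. On $\Re s=-0.3$ we have $W^2\le1.32+1.3y$ and
$$\begin{aligned}
U&:=|P+K|^2\le0.028+21.11y+0.01y^3,\\
V&:=W^2|PS|^2\le0.0101+0.234y+1.47y^2+1.24y^3+0.013y^4,\\
Z&:=|(1+hs)P|^2\ge0.0101+2.427y+2.16y^2+0.213y^3+0.0049y^4.
\end{aligned}$$
It follows that
$$\begin{aligned}
11Z-\tfrac76U-7V&\ge y^2(13-7y-y^2)\ge0&&(y\le1),\\
11Z-2U-2V&\ge y(-16+20y-0.2y^2+0.02y^3)\ge0&&(y\ge1).
\end{aligned}$$
In both ranges $(\sqrt U+\sqrt V)^2\le11Z$. Hence $\gamma^2\le2.75<e^{1.02}$, and Theorem 3 applies for every $p\ge1.7$.

We also have $\|\Gamma\|_{0.3}\le\gamma$, since $2(1-S)=(2-S)-S$. The bounds $\|H\|_{0.3}=1/0.79$, $\|sH\|_{0.3}\le1/h$, and $\|S\|_{0.3}<1.5$, together with (2), give $\|\mathcal L_0\|_{0.3}<1.35$. Therefore $p_+<1.7$.

**The critical rate.** On $\Re s=-0.1$,
$$|\Gamma|^2\le\frac{0.3136+6.76y}{0.28+4.19y+2.68y^2}\le1.39.$$
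By log-convexity, $\|\mathcal L_0\|_{0.1}<1.11$. So the ZOH satisfies (8) for every $p\ge1.25$.

Now let $p=1.7$. We have $1.39<e^{0.34}$, while evaluation at $y=1/8$ gives $\|\Gamma\|_{0.05}^2>1.21>e^{0.17}$. Thus
$$0.05\ \mathrm s^{-1}<\mu^*<0.1\ \mathrm s^{-1}.$$

For a fixed jammer, $p=1.7$ s corresponds to $L+r=20$ m at $20$ m/s, or to $L+r=8$ m at $8$ m/s. Table I collects the conclusions.

**Table I.** The gains of [1] with $p=1.7$ s.

| Hold | Behavior along the platoon |
|---|---|
| ZOH | $\rho_\Delta>1.04$ for all large $\Delta$ |
| Any hold with $\mu\le0.05\ \mathrm s^{-1}$ | $\rho_\Delta>1$ for infinitely many $\Delta$ |
| Geometric, $0.998\le\beta\le1$ | $\rho_\Delta>1$ for all large $\Delta$ |
| Geometric, $0\le\beta\le0.995$ | Uniformly string stable for all large $\Delta$ |
| Timeout after five lost packets | Uniformly string stable for every $\Delta$; retains the certificate of [1] |

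## VI. Conclusion

Consider a platoon that needs communication for string stability and crosses a jammed area with $p>p_+$. With the ZOH, no such tuning tolerates arbitrarily long bursts, even if each link is attacked once and only uniform boundedness is required. Among bounded weightings of the last packet, the infimum of the forgetting rates that tolerate all long bursts is exactly $\mu^*$.

Theorems 1 and 2 do not estimate how large $\Delta$ must be, and Theorem 2 does not decide the case $\mu=\mu^*$. The uniform gain depends on the length of the area and does not by itself exclude collisions. Faster crossings, such as passenger cars passing a fixed jammer at highway speed, remain open, as do compensators that use several past packets or radar data.
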